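# The Price of Forgetting: A Sharp Stability Threshold for Gradient-Sampled Nyström–Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated optimizer FN-NOW approximates the Hessian from $d$ columns, drawn afresh at every step with probabilities proportional to the squared gradient entries. We determine how large a step such a sample permits when the regularized gradient is used. On quadratics whose Hessian has rank $r$ and norm at most $\kappa$ times the ridge parameter, the mean-square stability threshold for steps up to $1/2$ is

$$\kappa^{-1}\,(1+d/\ln\kappa)^{1/(2r-2)},$$

up to universal constants. Gradient sampling therefore attains the rate of damped Newton with a sample size independent of the dimension, but that size is exponential in the rank. For general Hessians of effective dimension $d_{\rm eff}$, the worst-case sample size for step $1/2$ is $\kappa^{\Theta(d_{\rm eff})}$. The cost comes from discarding the sampled indices. A variant that keeps them converges globally on smooth regularized convex problems with $O(d_{\rm eff})$ indices in total, without the logarithmic factor in the bounds for ridge leverage scores.

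## 1 Introduction

Newton-type methods can save communication rounds in federated learning, provided that the Hessian has a compact substitute. The Nyström method builds one from a few columns. Standard rules for choosing the columns read at least the Hessian diagonal, which automatic differentiation does not supply cheaply.

FN-NOW (Anonymous, n.d.) uses a rule that costs almost nothing: it draws each column with probability proportional to the square of the corresponding gradient entry. Its authors treat these probabilities as leverage scores. Their Lemma 1 asserts that $O(k\log k)$ draws give an error comparable to the $(k+1)$-st eigenvalue. This does not hold for their rule, because the gradient can vanish where the curvature is large (Section 6).

The failure of one approximation does not decide the fate of the iteration. Where curvature is missed, the step overshoots. The gradient then grows on the responsible coordinates, and the next sample is more likely to contain them. *Does this feedback stabilize the method, and how many columns does it need?*

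We find that it does, because a damped step keeps a record of past errors in the gradient itself. The record is short, and its length determines the admissible step. Our contributions are as follows.

- We determine the stability threshold up to universal constants, simultaneously in the sample size, rank and condition number (Theorem 1). Unless $d$ is exponential in the rank, the worst-case step has the same order as for gradient descent.
- We extend the dimension-free guarantee to Hessians of arbitrary rank, with sample size $\kappa^{\Theta(d_{\rm eff})}$ (Theorem 2).
- We show that keeping the indices reduces their number to $O(d_{\rm eff})$, even when the Hessian varies (Theorem 3).

## 2 Related Work

**Nyström–Newton methods.** The approximation of Williams & Seeger (2000) has been applied to Hessians with randomly selected columns (Singh et al., 2021) and with randomly pivoted Cholesky (Duan & Lyu, 2025). Frangella et al. (2023) obtain a good preconditioner from $O(d_{\rm eff})$ dense Gaussian test vectors. None of these selects columns from the gradient. Apart from the FN-NOW paper, we know of no analysis of that rule.

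**Column selection.** Ridge leverage scores (Alaoui & Mahoney, 2015; Musco & Musco, 2017) reduce the spectral error to the ridge level with $O(d_{\rm eff}\log d_{\rm eff})$ columns. Epperly (2026) proves the same order for randomly pivoted Cholesky. Barrier constructions remove the logarithm, using spectral information about the matrix (Batson et al., 2012; Chkifa et al., 2026). Our Lemma 4 borrows two ideas from Cohen et al. (2016): a barrier matrix that moves with the input, and a determinant potential.

**Residual-driven sampling.** Residuals guide point selection in greedy kernel interpolation (Wenzel et al., 2023) and in physics-informed networks (Wu et al., 2023). Ma et al. (2026) study fresh, residual-aware sketches for ridge regression, which sample from the design matrix and not from Hessian columns.

## 3 Preliminaries

**Objective.** We minimize $F(w)=f(w)+\frac\lambda2\|w\|^2$ over $\mathbb R^D$, where $\lambda>0$ and $f$ is convex. We write $g=\nabla F(w)$ and $H=\nabla^2f(w)$, and denote the entries of $g$ by $g(i)$.

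**Nyström approximation.** For an index set $S$, let $\hat H_S=H_{:,S}H_{S,S}^\dagger H_{S,:}$ and $R_S=H-\hat H_S$. Write $H=X^\top X$ with columns $x_1,\dots,x_D$, and let $\Pi_S$ be the orthogonal projector onto $L_S=\operatorname{span}\{x_i:i\in S\}$. Then $R_S=X^\top(I-\Pi_S)X$. Consequently

$$0\preceq R_S\preceq H,\qquad\text{and row $i$ of $R_S$ vanishes whenever }x_i\in L_S.\tag{1}$$

**Effective dimension.** For $A\succeq0$ and $\tau>0$, set $d_{\rm eff}(A,\tau)=\operatorname{tr}A(A+\tau I)^{-1}$. This is at most the rank of $A$, and $d_{\rm eff}(A,c\tau)\le d_{\rm eff}(A,\tau)/c$ for $0<c\le1$.

## 4 Methodology

### 4.1 Fresh Sampling

In round $t$, form $S_t$ from $d$ independent draws with probabilities $g_t(i)^2/\|g_t\|^2$, and set

$$w_{t+1}=w_t-\eta\,(\hat H_{S_t}+\lambda I)^{-1}g_t.\tag{2}$$

If $g_t=0$, the iterate stays where it is.

**Remark 1 (Relation to FN-NOW).** *Iteration (2) is FN-NOW with one client, exact inversion and one change. FN-NOW samples from $\nabla f$, whereas we sample from $\nabla F$. Without this change, no sample size improves on the worst-case threshold $2/(1+\kappa)$ of gradient descent (Section 6).*

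### 4.2 The Gradient as a Memory

For quadratic $f$ and $\eta<1$, put $h_t=g_t/(1-\eta)^t$ and $\theta=\eta/(1-\eta)$. Then (2) becomes

$$h_{t+1}=h_t-\theta R_{S_t}(\hat H_{S_t}+\lambda I)^{-1}h_t.\tag{3}$$

By (1), a sampled coordinate of $h_t$ does not change. Informally, it goes on being sampled until $\|h_t\|$ exceeds it by a factor of about $\sqrt d$. Each missed direction can enlarge $\|h_t\|$ by about $\eta\kappa$, where $\kappa=\|H\|/\lambda$. All $r$ directions fit into this memory when $(\eta\kappa)^{r-1}\lesssim\sqrt d$. Theorem 1 makes this precise.

### 4.3 Retained Sampling

Algorithm 1 stores the indices explicitly. In a federated problem, $f$ is the weighted average of the client losses, and the server averages gradients and Hessian columns before inverting.

> **Algorithm 1: Gradient sampling with retained indices**
>
> **Input:** initial point $w$, ridge $\lambda$, Hessian Lipschitz constant $M$. Set $S=\emptyset$.
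>
> While $g=\nabla F(w)\neq0$:
> 1. Aggregate the columns $S$ of $H=\nabla^2f(w)$.
> 2. Set $\eta=\min\{1,\lambda^2/(12M\|g\|)\}$ and $w'=w-\eta(\hat H_S+\lambda I)^{-1}g$.
> 3. Compute $\Delta=\nabla F(w')-(1-\eta)g$.
> 4. If $\|\Delta\|\le\eta\|g\|/2$, accept the step and set $w\leftarrow w'$.
> 5. Otherwise reject it, draw one index with probabilities $\Delta(i)^2/\|\Delta\|^2$, and add it to $S$.

We take $\eta=1$ when $M=0$. For a unit step, $\Delta$ is the gradient at the trial point. The damping is of the type studied by Polyak & Tremba (2020).

## 5 Convergence Analysis

We use one assumption for each method.

**Assumption 1 (Quadratic loss).** *The function $f$ is quadratic and $0\preceq H\preceq\kappa\lambda I$, where $\kappa\ge3$.*

**Assumption 2 (Smooth convex loss).** *The Hessian of $f$ is $M$-Lipschitz, and $0\preceq\nabla^2f(w)\preceq A$ for all $w$ and a fixed matrix $A$.*

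A step $\eta$ is *stable* for a class of problems if iteration (2) satisfies $\mathbb E\|g_t\|^2\to0$ for every problem in the class, in every dimension and from every initial point.

### 5.1 Convergence Analysis for Fresh Sampling

**Theorem 1 (Stability threshold).** *Let $r\ge2$, $d\ge1$ and $0<\eta\le1/2$. Consider the problems satisfying Assumption 1 with $\operatorname{rank}H\le r$, and put*

$$\bar\eta=\frac1\kappa\Big(1+\frac d{\ln\kappa}\Big)^{\frac1{2r-2}}.$$

*(a) If $\eta\le\bar\eta/68$, then $\eta$ is stable, and*

$$\mathbb E\|g_t\|^2\le2(1+\kappa)^{2r}(1-\eta)^t\|g_0\|^2\qquad\text{for all }t.$$

*(b) If $\eta\ge1536\,\bar\eta$, then $\mathbb E\|g_t\|^2$ grows exponentially for some problem and initial point.*

The proof is in Appendix B. The threshold also limits the rate: by (3), the component of $g_t$ in $\ker H$ contracts by exactly $1-\eta$ per round. In particular, once $r\ge1+\log_2(1+d)$, we have $\bar\eta\le\sqrt2/\kappa$, and the worst-case rate has the order of gradient descent.

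**Theorem 2 (Arbitrary rank).** *There is a universal constant $C$ with the following property. Let $r\ge2$ be an integer, and consider the problems satisfying Assumption 1 with $d_{\rm eff}(H,\lambda)\le r$. If $d\ge\kappa^{Cr}$, then $\eta=1/2$ is stable, and $\mathbb E\|g_t\|^2$ halves every $O(r\log\kappa)$ rounds. Conversely, stability of $\eta=1/2$ requires*

$$1+d/\ln\kappa>(\kappa/3072)^{2r-2}.$$

The proof is in Appendix C.

### 5.2 Convergence Analysis for Retained Sampling

**Theorem 3 (Linear sample size).** *Under Assumption 2, let $\delta\in(0,1)$ and*

$$K=\max\{950\,d_{\rm eff}(A,\lambda),\ 4\ln(1/\delta)\}.$$

*With probability at least $1-\delta$, Algorithm 1 rejects at most $K$ steps in its entire run, so $|S|\le K$ throughout. On this event, for every $0<\varepsilon<\|g_0\|$, it reaches $\|\nabla F(w)\|\le\varepsilon$ within*

$$K+24M\|g_0\|/\lambda^2+\lceil\log_2(\|g_0\|/\varepsilon)\rceil$$

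*iterations.*

The proof is in Appendix D. The algorithm need not know $A$ or its effective dimension, and no similarity between clients is assumed. An iteration costs each client $O(D(1+|S|))$ transmitted numbers. For quadratics the cost is $O(D)$, since old columns can be reused.

The order of $|S|$ cannot be improved. If $H=\lambda I_n$, a unit step only flips the sign of each unsampled gradient entry. A gradient with full support therefore requires all $n=2d_{\rm eff}(H,\lambda)$ columns.

### 5.3 Theoretical Comparisons

Table 1 lists worst-case column counts for a constant step, at constant failure probability and for large $\kappa$.

**Table 1: Column selection rules.**

| Rule | Information used to select | Columns |
|---|---|---|
| Ridge leverage scores | diagonal and sampled entries | $O(d_{\rm eff}\log d_{\rm eff})$ |
| Randomly pivoted Cholesky | residual diagonal | $O(d_{\rm eff}\log d_{\rm eff})$ |
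| Barrier construction | spectral decomposition | $O(d_{\rm eff})$ |
| Fresh, $\eta=1$ | gradient | no number suffices |
| Fresh, $\eta=1/2$, rank $r$ | gradient | $\Theta(\kappa)^{2r-2}\log\kappa$ |
| Fresh, $\eta=1/2$, any rank | gradient | $\kappa^{\Theta(d_{\rm eff})}$ |
| Retained | gradient | $O(d_{\rm eff})$ |

The first three rows guarantee a spectral approximation, whereas ours concern convergence of the iteration. The comparison is among rules that select columns. We claim no advantage over dense sketches or Krylov methods.

## 6 Examples

We report no experiments. The following examples are exact, and all take $\lambda=1$.

**Unit steps.** Let $H=\begin{pmatrix}8&4\\4&8\end{pmatrix}\oplus0$, $w_0=0$ and $\nabla f(0)=\nabla F(0)=e_1$. Every draw selects the first column, so $R_S=6e_2e_2^\top$. The third eigenvalue of $H$ is zero, which contradicts Lemma 1 of Anonymous (n.d.). With $\eta=1$, iteration (2) gives $g_1=\frac{24}{11}e_2$. By symmetry, $\|g_t\|=(24/11)^t$ for every $d$.

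**Sampling from $\nabla f$.** Let $f(x,y)=\frac\kappa2x^2+y$, start at $(x_0,-1)$ with $x_0\ne0$, and take $2/(1+\kappa)<\eta<1$. The first column is drawn with probability at most $\min\{1,d\kappa^2x_t^2\}$. If it is drawn, $x_t$ is multiplied by $1-\eta$, and otherwise by $1-\eta(1+\kappa)<-1$. Hence

$$\mathbb E\,|x_{t+1}|^{-1}\le\frac{\mathbb E\,|x_t|^{-1}}{\eta(1+\kappa)-1}+\frac{\kappa\sqrt d}{1-\eta}.$$

Thus $\mathbb E|x_t|^{-1}$ is bounded. By Jensen's inequality, $\mathbb E|x_t|$ stays away from zero.

**Typical growth.** Take the construction of Appendix B.2 with rank $20$, $q=10$, $\kappa=480$ and $\eta=1/2$. Let $d\approx7\cdot10^{37}$ be the least sample size for which $a\le1/2$ there. Each round multiplies $\|g_t\|$ by $5$ or by $1/2$, with nearly equal probabilities. The probability of leaving this pattern is below $10^{-29}$ per round. On the same problem, Algorithm 1 selects at most $20$ columns.

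## 7 Conclusion

Squared gradient entries can locate the curvature that a Newton step needs, but only over several rounds. When the gradient alone carries this information between rounds, the sample size must be exponential in the rank. Storing the indices makes it linear in the effective dimension. Our results for fresh sampling concern quadratics and mean-square stability. We have not determined the almost-sure threshold or optimized the constants.

## A Auxiliary Lemmas

In Lemmas 1 and 2, fix $x_1,\dots,x_D\in\mathbb R^r$. For a subspace $L$, write $U(L)=\{i:x_i\notin L\}$. For an index set $U$, write $\|h\|_U^2=\sum_{i\in U}h(i)^2$.

### A.1 The Mass Left Unspanned

The following is the standard argument for learning a subspace from examples.

**Lemma 1.** *If $S$ consists of $d$ independent draws from a distribution $p$, and $0<\epsilon<1$, then*

$$\Pr[p(U(L_S))>\epsilon]\le2^{r-1}e^{-d\epsilon/2}.$$

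*Proof.* Let $L^j$ be the span of the first $j$ draws, and put $Y_j=2^{-\dim L^j}\,\mathbf 1\{p(U(L^j))>\epsilon\}$. Once zero, $Y_j$ stays zero. While it is positive, the next draw raises the dimension with probability greater than $\epsilon$. Hence $\mathbb EY_d\le(1-\epsilon/2)^d$. On the event in question $\dim L^d\le r-1$, so $Y_d\ge2^{1-r}$. ∎

### A.2 Bounded Growth over Any Number of Rounds

**Lemma 2.** *Let $\gamma\ge1$ and $\epsilon=1/(2r^2\gamma^{2r-2})$. Suppose that vectors $h_0,\dots,h_T$ and subspaces $L_0,\dots,L_{T-1}\subseteq\mathbb R^r$ satisfy, for all $t<T$:*

1. *$h_{t+1}(i)=h_t(i)$ for $i\notin U(L_t)$;*
2. *$\|h_{t+1}\|\le\gamma\|h_t\|$;*
3. *$\|h_t\|^2_{U(L_t)}\le\epsilon\|h_t\|^2$.*

*Then $\|h_T\|^2\le2\gamma^{2r}\|h_0\|^2$, however large $T$ is.*

*Proof.* Steps with $L_t=\mathbb R^r$ change nothing, so delete them. We may assume that $T\ge1$ and that every $L_t$ is proper. Put

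$$\Lambda=\max_{t<T}\|h_t\|^2,\qquad V_s=\bigcap_{s\le t<T}L_t\quad(s<T).$$

Coordinates outside $U(V_s)$ never change from time $s$ on.

We first bound the mass on the other coordinates. For $i\in U(V_s)$, let $t\ge s$ be the first time at which $x_i\notin L_t$. Then $h_s(i)=h_t(i)$. Moreover, the chain

$$\mathbb R^r\supseteq L_s\supseteq L_s\cap L_{s+1}\supseteq\cdots$$

drops strictly at time $t$, since it loses $x_i$. At most $r$ different times $t$ can therefore occur. Applying condition 3 at each of them gives

$$\|h_s\|^2_{U(V_s)}\le r\epsilon\Lambda.\tag{4}$$

Next let $\alpha_s=\|h_s\|^2-\|h_s\|^2_{U(V_s)}$. If $V_{s+1}=V_s$, then $\alpha_{s+1}=\alpha_s$ by condition 1. In all cases, condition 2 and (4) give $\alpha_{s+1}\le\gamma^2(\alpha_s+r\epsilon\Lambda)$. The chain $V_0\subseteq\dots\subseteq V_{T-1}$ consists of proper subspaces, so it has at most $r-1$ strict inclusions. For every $s<T$, it follows that

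$$\|h_s\|^2\le\alpha_s+r\epsilon\Lambda\le\gamma^{2r-2}\|h_0\|^2+r\epsilon\Lambda\sum_{j=0}^{r-1}\gamma^{2j}\le\gamma^{2r-2}\|h_0\|^2+\frac\Lambda2.$$

Hence $\Lambda\le2\gamma^{2r-2}\|h_0\|^2$. Finally, $\|h_T\|^2\le\gamma^2\Lambda$. ∎

### A.3 Large Residuals Have Large Curvature

**Lemma 3.** *Let $0\preceq R\preceq A$ and $\|Rs\|\ge\tau\|s\|>0$. Put $u=Rs/\|Rs\|$ and $J=A(A+\tau I)^{-1}$. Then $u=J^{1/2}z$ for some $z$ with $\|z\|^2\le2$. In particular, $u^\top Ju\ge1/2$.*

*Proof.* For every $x$, Cauchy–Schwarz gives

$$(x^\top Rs)^2\le(x^\top Rx)(s^\top Rs)\le(x^\top Ax)\|Rs\|^2/\tau.$$

Thus $\tau uu^\top\preceq A$, so $u\in\operatorname{range}A$ and $\tau u^\top A^\dagger u\le1$. For $z=(J^{1/2})^\dagger u$ we get $\|z\|^2=1+\tau u^\top A^\dagger u\le2$. The last claim follows from $1=\langle J^{1/2}u,z\rangle$. ∎

## B Proof of Theorem 1

Dividing $F$ by $\lambda$ leaves the iterates unchanged, so take $\lambda=1$ in Appendices B and C.

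### B.1 Stability

**Small steps.** Suppose that $\eta\le1/(1+\kappa)$. Put $B=H+I$ and $P=\hat H_{S_t}+I$. Then $P\preceq B\preceq(1+\kappa)P$, and

$$B^{-1/2}g_{t+1}=(I-\eta B^{1/2}P^{-1}B^{1/2})\,B^{-1/2}g_t.$$

The matrix in parentheses has eigenvalues in $[0,1-\eta]$. Hence $\|g_t\|^2\le(1+\kappa)(1-\eta)^{2t}\|g_0\|^2$ for every choice of samples.

**Larger steps.** Suppose that $\eta>1/(1+\kappa)$, and put $\gamma=1+\theta\kappa$. Then $\gamma\le4\eta\kappa$ and $\gamma\le1+\kappa$. The hypothesis $\eta\le\bar\eta/68$ gives

$$1+d/\ln\kappa\ge(17\gamma)^{2r-2}\ge33r^3\gamma^{2r-2},$$

where we used $r\le2^{r-1}$. Since $\gamma$ and $1/\eta$ are at most $\kappa^2$, we have $\ln(2^r\gamma^{2r+2}/\eta)\le(5r+6)\ln\kappa\le8r\ln\kappa$. With $\epsilon$ as in Lemma 2, it follows that

$$d\ge32r^3\gamma^{2r-2}\ln\kappa\ge\frac2\epsilon\ln\frac{2^r\gamma^{2r+2}}\eta.\tag{5}$$

Write $H=X^\top X$ with $x_i\in\mathbb R^r$, and set $L_t=L_{S_t}$. By (1) and (3), conditions 1 and 2 of Lemma 2 always hold. Call a round *bad* if condition 3 fails. By Lemma 1 and (5), each round is bad with conditional probability at most $\eta/(2\gamma^{2r+2})$.

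Let $n_t$ count the bad rounds before time $t$. They split the trajectory into $n_t+1$ stretches, possibly empty, and Lemma 2 applies to each. Thus

$$\|h_t\|^2\le2\gamma^{2r}\,(2\gamma^{2r+2})^{n_t}\|h_0\|^2.$$

Successive conditioning gives $\mathbb E(2\gamma^{2r+2})^{n_t}\le(1+\eta)^t$. Since $g_t=(1-\eta)^th_t$ and $(1-\eta)^2(1+\eta)\le1-\eta$, part (a) follows. ∎

### B.2 Instability

Put $Q=\eta\kappa/24$. The hypothesis says that

$$Q\ge64\,(1+d/\ln\kappa)^{1/(2r-2)}.\tag{6}$$

In particular, $\kappa\ge3072$. Fix an integer $2\le n\le r$ and a real number $4\le q\le Q$, both to be chosen below.

**Step 1: an exact expanding cycle.** Let $P$ be the cyclic shift on $\mathbb R^n$. For $\sigma\in[2/\kappa,1/3]$, define

$$G=\sigma\big(I-\tfrac14(P+P^\top)\big),\qquad H=G^{-1}-I.$$

The eigenvalues $\mu$ of $G$ lie in $[\sigma/2,3\sigma/2]\subset(0,1/2]$ and have mean $\sigma$. Hence $0\prec H\preceq\kappa I$. The matrix $H^{-1}-G$ is circulant, and its diagonal entries equal the mean $\omega$ of $\mu^2/(1-\mu)$. Therefore $\sigma^2\le\omega\le3\sigma^2$.

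Suppose that $S$ misses only the index $j$. Then $R_S=\rho e_je_j^\top$ with $\rho=1/(H^{-1})_{jj}$. The vector $s=(\hat H_S+I)^{-1}h$ satisfies $s=G(h+\rho s(j)e_j)$, which gives $\rho s(j)=(Gh)(j)/\omega$. So (3) changes only coordinate $j$, replacing it by

$$h(j)+\frac{\theta\sigma}{4\omega}\big(h(j-1)+h(j+1)-4h(j)\big),$$

with indices modulo $n$. Choose $\sigma$ so that

$$\frac{\theta\sigma}{4\omega}=\frac{q^n-1}{q^{n-1}+q-4}.\tag{7}$$

Such a $\sigma$ exists by continuity. The right side lies in $[q/2,q]$. The left side is at least $\theta\kappa/24\ge q$ at $\sigma=2/\kappa$, and at most $3/4$ at $\sigma=1/3$.

Start from $h_0=(1,q,\dots,q^{n-1})$. If every index is sampled, $h$ does not change. If only the smallest coordinate is missed, (7) replaces that coordinate by $q^n$. The new vector is then $q$ times a cyclic shift of the old one. Since $H$ is circulant, the same situation recurs.

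**Step 2: growth in mean square.** Put $Z(n,q)=\sum_{k=0}^{n-1}q^{2k}$. On the cycle, the smallest coordinate is missed with probability

$$a=a(n,q)=(1-1/Z(n,q))^d.$$

Let $b$ be the probability that some other coordinate is missed. If $a\le1/2$, Bernoulli's inequality gives

$$b\le\sum_{k=1}^{n-1}(1-q^{2k}/Z)^d\le\sum_{k\ge1}a^{q^{2k}}\le2a^{q^2}\le a/16.$$

If $n=2$, then $b=aq^{-2d}\le a/16$, whatever the value of $a$.

In either case, keeping only the trajectories that remain on the cycle gives $\mathbb E\|h_t\|^2\ge m^t\|h_0\|^2$, where

$$m=(1-b)+(q^2-1)(a-b)\ge1+\tfrac78q^2a.$$

For $\eta\le1/2$ we have $(1-\eta)^{-2}\le1+6\eta$. Thus $\mathbb E\|g_t\|^2$ grows exponentially provided that

$$q^2a\ge8\eta,\qquad\text{and either }a\le1/2\text{ or }n=2.\tag{8}$$

**Step 3: choosing $n$ and $q$.** If $a(r,Q)\le1/2$, take $(n,q)=(r,Q)$. By (6), $a\ge\exp(-2d/Q^{2r-2})\ge\kappa^{-1/2}$. Hence $Q^2a\ge\frac{64}{24}\eta\sqrt\kappa\ge8\eta$, and (8) holds.

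Otherwise, let $n\in\{2,\dots,r\}$ be minimal with $a(n,Q)>1/2$. If $n=2$, then $q=Q$ satisfies (8). If $n\ge3$, then

$$Z(n,Q^{1/3})\le Q^{2n/3}\le Q^{2(n-2)}\le Z(n-1,Q),$$

so $a(n,Q^{1/3})\le a(n-1,Q)\le1/2$. By continuity, some $q\in[Q^{1/3},Q]$ has $a(n,q)=1/2$. Since $q\ge4$, (8) holds again. This proves part (b). ∎

**Remark 2 (Large dimension).** *Replacing $H$ by $H\otimes\mathbf 1\mathbf 1^\top/N$ and $h_0$ by $h_0\otimes\mathbf 1/\sqrt N$, with $\mathbf 1\in\mathbb R^N$, preserves the rank, the norm and the dynamics. The instability therefore also occurs with $d\ll D$.*

## C Proof of Theorem 2

The converse follows from Theorem 1(b), because the effective dimension is at most the rank.

For sufficiency, take $\eta=1/2$, so that $\theta=1$, and write $v_t=h_{t+1}-h_t$. Let $T$ be the least integer with $(1+\kappa)^{8r}(3/4)^T\le1/2$, and set

$$n=8r+1,\qquad\Gamma=(1+\kappa)^{8r}(3/2)^T,\qquad\xi=\frac1{20Tn},\qquad\epsilon=\frac{\xi^2}{\Gamma^2}.$$

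Then $T=O(r\log\kappa)$ and $1/\epsilon=\kappa^{O(r)}$. Call round $t$ *good* if $\sum_i|h_t(i)v_t(i)|\le\epsilon\|h_t\|^2$, and *large* if $\|v_t\|>\|h_t\|/2$. Every round multiplies $\|h_t\|$ by at most $1+\kappa$, and a round that is not large multiplies it by at most $3/2$.

**Step 1: among $T$ consecutive good rounds, at most $8r$ are large.** Normalize $\|h_0\|=1$ at the start of these rounds. Suppose that the claim fails, and consider the times up to the $n$-th large round. At these times $\|h_t\|\le\Gamma$. Goodness gives $\|h_{t+1}\|^2\ge(1-2\epsilon)\|h_t\|^2$, so $\|h_t\|\ge1/2$. Each large round therefore has $\|v_t\|\ge1/4$.

Let $o_t=\min(|h_t|,|v_t|)$, taken entrywise. Goodness implies $\|o_t\|\le\xi$. Also $|h_{t+1}|\ge\max(|h_t|,|v_t|)-o_t$. For $s<t$, iterating this inequality gives $|v_s|\le|h_t|+\sum_{j=s}^{t-1}o_j$, and hence

$$|\langle v_s,v_t\rangle|\le\xi^2+T\xi\|v_t\|.$$

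The unit vectors $u_t=v_t/\|v_t\|$ of the $n$ large rounds thus have pairwise inner products at most $16\xi^2+4T\xi\le1/n$ in absolute value. By Gershgorin's theorem, $\sum u_tu_t^\top\preceq2I$. Apply Lemma 3 with $A=H$ and $\tau=1/2$, noting that $\|(\hat H_{S_t}+I)^{-1}h_t\|\le\|h_t\|$. It gives

$$n/2\le\sum u_t^\top Ju_t\le2\,d_{\rm eff}(H,1/2)\le4r,$$

a contradiction. By the choice of $T$, any $T$ consecutive good rounds therefore reduce $\|g\|$ by at least half.

**Step 2: rounds are good with high probability.** Fix a round and omit its subscript. Let $p_i=h(i)^2/\|h\|^2$ and $y_i=x_i/\|x_i\|$, with $y_i=0$ if $x_i=0$. Put $\Sigma=\sum_ip_iy_iy_i^\top$, and let $\hat\Sigma$ be its empirical version over the $d$ draws.

We have $v=-X^\top z$ with $z=(I-\Pi_S)X(\hat H_S+I)^{-1}h$. Here $\hat\Sigma z=0$ and $\|z\|^2\le\kappa\|h\|^2$. Cauchy–Schwarz gives

$$\sum_i|h(i)v(i)|\le\|h\|\sqrt{\operatorname{tr}H\cdot z^\top\Sigma z}\le\|h\|^2\sqrt{\kappa\operatorname{tr}H\cdot\|\Sigma-\hat\Sigma\|_F}.$$

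Moreover, $\operatorname{tr}H\le(1+\kappa)r$ and $\mathbb E\|\Sigma-\hat\Sigma\|_F\le d^{-1/2}$. Changing one draw changes this norm by at most $\sqrt2/d$. McDiarmid's bounded-differences inequality therefore gives

$$\Pr\big[\|\Sigma-\hat\Sigma\|_F>(1+x)/\sqrt d\,\big]\le e^{-x^2}.$$

Take $x=\sqrt{\ln(4T(1+\kappa)^{2T})}$ and

$$d\ge\big((1+x)\kappa(1+\kappa)r/\epsilon^2\big)^2=\kappa^{O(r)}.$$

Then, given the past, the next $T$ rounds are all good except with probability $\frac14(1+\kappa)^{-2T}$. Even on that exceptional event, $\|g\|^2$ grows by at most $(1+\kappa)^{2T}$. Hence $\mathbb E\|g_{t+T}\|^2\le(\frac14+\frac14)\,\mathbb E\|g_t\|^2$ for every $t$. ∎

## D Proof of Theorem 3

**Lemma 4 (Number of draws).** *Fix $J\succeq0$ and $\epsilon\ge0$. At stage $t$, as a function of the earlier indices $i_1,\dots,i_{t-1}$, a procedure either stops or specifies a unit vector $u_t$ and a distribution $p_t$. It then draws $i_t\sim p_t$. Suppose that:*

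1. *$u_t=J^{1/2}z_t$ with $\|z_t\|^2\le2$;*
2. *$u_t(i_s)=0$ for all $s<t$;*
3. *$\frac12\sum_i|p_t(i)-u_t(i)^2|\le\epsilon$.*

*Then the number $N$ of draws satisfies, for every integer $k\ge1$,*

$$\Pr[N\ge k]\le\Big(3\epsilon+\sqrt{108\operatorname{tr}J/k}\Big)^k.$$

*Proof.* Put $\ell_i=J_{ii}$ and $y_i=J^{1/2}e_i/\sqrt{\ell_i}$. If $\ell_i=0$, then $u_t(i)=0$ for all $t$. In that case set $y_i=0$ and omit $i$ from sums that divide by $\ell_i$.

Starting from $B_0=I$, define

$$a_t(i)=y_i^\top B_{t-1}^{-1}y_i,\qquad c_t(i)=\frac{\min\{p_t(i),u_t(i)^2\}}{1+a_t(i)},$$

$$C_t=B_{t-1}-\tfrac13\sum_ic_t(i)y_iy_i^\top,\qquad B_t=C_t+y_{i_t}y_{i_t}^\top.$$

Fix a path with $k$ draws.

*Determinants.* The matrix $B_{t-1}^{-1/2}(B_{t-1}-C_t)B_{t-1}^{-1/2}$ is positive semidefinite, with trace $\frac13\sum_ic_t(i)a_t(i)\le\frac13$. By induction, $0\prec C_t\preceq B_{t-1}$ and $\det C_t\ge\frac23\det B_{t-1}$. The matrix determinant lemma then gives $\det B_t\ge\frac23(1+a_t(i_t))\det B_{t-1}$. Hadamard's inequality, applied to the identity plus the Gram matrix of the $y_{i_t}$, gives $\det B_k\le\det(I+\sum_ty_{i_t}y_{i_t}^\top)\le2^k$. Therefore

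$$\prod_{t\le k}(1+a_t(i_t))\le3^k.\tag{9}$$

*Accumulated weights.* Let $W_t=\sum_{s\le t}c_s$. Conditions 1 and 2 give

$$0\le z_t^\top C_tz_t\le2-\tfrac13\sum_iW_t(i)u_t(i)^2/\ell_i.$$

Since $c_t(i)\le u_t(i)^2$, we obtain $\sum_iW_t(i)c_t(i)/\ell_i\le6$. Summing $W_t^2-W_{t-1}^2\le2W_tc_t$ over $t$ yields $\sum_iW_k(i)^2/\ell_i\le12k$. By Cauchy–Schwarz, $\sum_iW_k(i)\le\sqrt{12k\operatorname{tr}J}$.

Put $\nu_t=\sum_ip_t(i)/(1+a_t(i))$. Condition 3 gives $\nu_t\le\epsilon+\sum_ic_t(i)$. By the inequality of arithmetic and geometric means,

$$\prod_{t\le k}\nu_t\le\Big(\epsilon+\sqrt{12\operatorname{tr}J/k}\Big)^k.\tag{10}$$

*Change of measure.* The numbers $\tilde p_t(i)=p_t(i)/(\nu_t(1+a_t(i)))$ form a distribution determined by the past. By (9) and (10), every path with $k$ draws satisfies

$$\prod_{t\le k}p_t(i_t)\le\Big(3\epsilon+\sqrt{108\operatorname{tr}J/k}\Big)^k\prod_{t\le k}\tilde p_t(i_t).$$

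The last product sums to at most one over these paths. ∎

*Proof of Theorem 3.* In an iteration of Algorithm 1, put $s=(\hat H_S+\lambda I)^{-1}g$, so that $\|s\|\le\|g\|/\lambda$. Taylor's theorem gives

$$\Delta=-\eta R_Ss+e,\qquad\|e\|\le\tfrac M2\eta^2\|s\|^2\le\eta\|g\|/24.$$

Suppose that the step is rejected. Then $\|R_Ss\|\ge\frac{11}{24}\|g\|\ge\tau\|s\|$ with $\tau=11\lambda/24$. Let $u=R_Ss/\|R_Ss\|$ and $J=A(A+\tau I)^{-1}$. Condition 1 of Lemma 4 follows from Lemma 3, and condition 2 follows from (1).

For condition 3, the unit vector $v=\Delta/\|\Delta\|$ lies within $\|e\|/\|\Delta\|\le1/12$ of the line spanned by $u$. Hence

$$\tfrac12\sum_i|v(i)^2-u(i)^2|\le\tfrac12\|v-u\|\,\|v+u\|=\sqrt{1-\langle u,v\rangle^2}\le\tfrac1{12}.$$

The algorithm is deterministic between rejections. Lemma 4 therefore applies to the sequence of rejections, with $\epsilon=1/12$ and $\operatorname{tr}J\le\frac{24}{11}d_{\rm eff}(A,\lambda)$. For $k=\lfloor K\rfloor+1$ we have $k\ge432\operatorname{tr}J$, so

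$$\Pr[N>K]\le(3/4)^k\le\delta.$$

An accepted step satisfies $\|\nabla F(w')\|\le(1-\eta/2)\|g\|$. If $\eta<1$, it lowers the gradient norm by at least $\lambda^2/(24M)$, which can happen at most $24M\|g_0\|/\lambda^2$ times. If $\eta=1$, it at least halves the norm. Adding the counts of rejected, damped and unit steps proves the theorem. ∎
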